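# Averaged Iterative Water-Filling Beyond Its Stability Threshold in Uplink Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaged iterative water-filling (A-IWF) in a multi-carrier uplink, where $N$ single-antenna users simultaneously move a fraction $\alpha$ of the way to their water-filling responses. For every constant stepsize $\alpha>2/N$ the algorithm can fail to converge. We ask how much sum capacity is then lost under successive decoding. For $16/N\le\alpha\le1/2$, we show that the worst-case loss per channel, averaged over slots $T+1,\dots,2T$, equals
$$\log\Big(1+N\alpha^2+\frac1{\alpha T}\Big)$$
up to absolute constant factors. The worst case is over the number of channels, the gains, the noise levels, the power budgets and the initial point. Thus the algorithm stays near capacity for stepsizes up to order $1/\sqrt N$, and it reaches any fixed accuracy in $O(\sqrt N)$ slots. For a small fixed loss, no stepsize rule improves on this worst-case order, while sequential water-filling and every constant stepsize that guarantees convergence need $\Omega(N)$ slots.

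## I. Introduction

This paper concerns the speed of distributed power allocation in an uplink where $N$ mobile users (MUs) share the parallel channels of an access point (AP). In their work on joint AP selection and power control, Hong, Garcia, Barrera and Wilson [1] observe that sequential iterative water-filling (S-IWF) is slow for large $N$, because only one MU moves in each slot. They propose A-IWF, in which all MUs move at once, and prove that it converges under diminishing stepsizes. No rate is given.

It is not obvious that moving at once saves any time. The iteration can oscillate as soon as the stepsize exceeds $2/N$, and with a smaller stepsize an MU needs order $N$ slots to relocate its power. Any saving must therefore come from the unstable regime, where a rule such as $\alpha_t=1/(t+2)$ spends roughly its first $N/2$ slots. This suggests a question: *how much capacity does A-IWF lose while its stepsize is too large for it to converge?*

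Earlier analyses of water-filling address the convergent regime. Reference [2] proves that S-IWF converges, and that one sweep from zero power leaves a gap of $O(N)$ nats per receive dimension. Reference [3] gives an $O(1/t)$ rate in the number of sweeps, with constants that depend on the channel. For the related sum-power problem, reference [4] makes simultaneous updates monotone by averaging with weight $1/N$. References [5] and [6] allow larger steps under contraction conditions, but such conditions fail in the multiple access channel [7]. Continuous-time best-response dynamics, which have no stepsize, are studied extensively in [8].

Related effects are known for other algorithms. Reference [9] shows that constant-step tâtonnement in a linear Fisher market approaches a neighborhood of equilibrium, with a radius bound that depends on the market data. Reference [10] studies the time-average cost of unstable multiplicative weights in routing games. Reference [11] shows that large, non-monotone gradient steps can accelerate logistic regression.

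We are not aware of an earlier characterization of the capacity loss of water-filling in its unstable regime. We determine the worst-case time-average loss up to absolute constants, for every horizon and every stepsize in $[16/N,1/2]$. There are two distinct thresholds: convergence is lost at stepsize of order $1/N$, and efficiency is lost only at order $1/\sqrt N$. The main tool is an energy inequality for the water-filling responses (Lemma 2), which limits how often many MUs can rush onto the same channel.

Section II describes the model. Section III characterizes the loss, and Section IV applies the result to the choice of stepsize. Section V concludes, and the longer proofs are in the Appendix.

*Notations:* We write $\langle u\rangle=\frac1K\sum_k u_k$ for an average over channels, and we often drop the channel index. For vectors indexed by MUs, $\|\cdot\|$ is the Euclidean norm and a dot is the inner product. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ is an absolute constant that may change between formulas.

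**Table I. Main symbols**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $p_{ik}$ | Power of MU $i$ on channel $k$ | $q_{ik}$ | Water-filling response |
| $g_{ik},\ n_k$ | Gain and noise power | $\sigma_i$ | Water level |
| $y_k$ | Total received power | $z_{ik}$ | Noise plus interference |
| $\Delta$ | Capacity loss per channel | $X_k$ | Demand for channel $k$ |

## II. Power Allocation in a Single AP Network

### A. System Model

A network has at most $N$ single-antenna MUs and any number $K$ of channels. The gains $g_{ik}>0$ and noise powers $n_k>0$ are fixed. We absorb each MU's power budget into its gains, so the feasible set is
$$\mathcal P=\Big\{p\ge0:\ \sum_kp_{ik}\le1\ \text{ for all } i\Big\}.$$
Put
$$y_k=n_k+\sum_ig_{ik}p_{ik},\qquad z_{ik}=y_k-g_{ik}p_{ik}.$$

### B. The Game and the Capacity Loss

In the game of [1], MU $i$ maximizes its rate $\frac1K\sum_k\log(y_k/z_{ik})$. Its best response is
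$$q_{ik}=\Big[\sigma_i-\frac{z_{ik}}{g_{ik}}\Big]^+,\qquad \sum_kq_{ik}=1. \tag{1}$$
The game has the concave potential $P(p)=\langle\log(y/n)\rangle$. This is the sum rate under successive decoding, and its maximum is the sum capacity [2].

Fix a maximizer $p^*$ with received powers $y^*$, and put $r_k=y_k/y_k^*$. The *capacity loss* is
$$\Delta=P(p^*)-P(p)=\langle\log(1/r)\rangle.$$
By the potential property, no MU can gain more than $\Delta$ by changing its own powers. We make no claim about the sum of the rates under single-user decoding.

Let $\varphi(r)=r-1-\log r\ge0$. First-order optimality of $p^*$ gives $\langle r-1\rangle\le0$, and hence
$$\Delta\ge\langle\varphi(r)\rangle. \tag{2}$$

### C. The A-IWF Algorithm and Its Instability

From any $p^0\in\mathcal P$, A-IWF performs the update
$$p^{t+1}=(1-\alpha_t)p^t+\alpha_tq^t, \tag{3}$$
where $q^t$ is the response (1) to $p^t$. Throughout, a superscript $t$ denotes the slot.

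**Example 1.** Take $N$ MUs with unit gains, two channels with equal noise, and a constant stepsize $\alpha\in(2/N,1)$. Let every MU use the powers $(1-\alpha,1)/(2-\alpha)$. The two interference levels differ by $(N-1)\alpha/(2-\alpha)>1$, so every MU responds with $(1,0)$. The update then swaps the two powers, and the run has period two. As the noise vanishes, the loss tends to $\log\frac{2-\alpha}{2\sqrt{1-\alpha}}$, which exceeds $1/20$ when $\alpha\ge1/2$.

For a constant stepsize $\alpha$ and an integer $T\ge1$, define
$$L(N,\alpha,T)=\sup\ \frac1T\sum_{t=T+1}^{2T}\Delta^t,$$
where the supremum is over all networks with at most $N$ MUs and all initial points.

## III. The Capacity Loss of A-IWF

### A. Upper Bounds

Define
$$x_{ik}=\frac{q_{ik}}{\sigma_i}\in[0,1),\qquad X_k=\sum_ix_{ik}.$$
Thus $x_{ik}$ is the depth of MU $i$'s water on channel $k$ relative to its water level. We call $X_k$ the *demand* for the channel. Also put
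$$\Lambda_t=1+N\alpha^2+\frac1{\alpha t}.$$
The upper bounds allow the stepsize to vary within a factor of two.

**A-1)** There are at most $N$ MUs, $4/N\le\alpha\le1/2$, and every stepsize used lies in $[\alpha/2,\alpha]$.

The first result controls every iterate, however poor the initial point is. It is proved in Appendix A.

**Proposition 1.** *Under A-1), for every initial point and every $t\ge1$,*
$$\Delta^t\lesssim1+\log\Lambda_t,\qquad\langle X^t\rangle\lesssim\Lambda_t^5.$$

The second result removes the additive constant after averaging over time. It is proved in Appendix B.

**Proposition 2.** *Suppose that A-1) holds, $N\alpha^2\le1$ and $\alpha T\ge1$. Then, for every initial point,*
$$\frac1T\sum_{t=T+1}^{2T}\Delta^t\lesssim N\alpha^2+\frac1{\alpha T}. \tag{4}$$
*Moreover, every slot $t\ge4/\alpha$ satisfies*
$$\Delta^t\lesssim\alpha\sqrt N+\frac1{\alpha t}. \tag{5}$$

### B. Lower Bounds

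The two terms in (4) have different causes. A large stepsize can make the MUs circle through the channels as a herd, much like the jobs routed on stale load information in [12]. A small stepsize corrects a misallocation too slowly. The constructions are in Appendices C and D.

**Proposition 3.** *Let $16/N\le\alpha\le1/2$. There is a network with at most $N$ MUs in which A-IWF with constant stepsize $\alpha$ has a locally attracting periodic orbit, at every point of which*
$$\Delta\gtrsim\log(1+N\alpha^2).$$
*This remains true under all sufficiently small perturbations of the gains and noise powers.*

**Proposition 4.** *For $N\ge2$, $0<\alpha\le1/2$ and $T\ge1$,*
$$L(N,\alpha,T)\gtrsim\log\Big(1+\frac1{\alpha T}\Big).$$

### C. The Main Result

**Theorem 1.** *For $16/N\le\alpha\le1/2$ and every integer $T\ge1$,*
$$L(N,\alpha,T)\asymp\log\Big(1+N\alpha^2+\frac1{\alpha T}\Big).$$

*Proof.* If $\Lambda_T\ge2$, the upper bound follows from Proposition 1, since $\Lambda_t$ decreases in $t$. If $\Lambda_T<2$, Proposition 2 applies and gives the bound $C(\Lambda_T-1)\lesssim\log\Lambda_T$. The lower bound follows from Propositions 3 and 4, because $\log(1+a+b)\le\log(1+a)+\log(1+b)$ for $a,b\ge0$. ∎

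**Remark 1.** Take $\alpha=N^{-2/3}$ with $N$ large. This stepsize is far above the threshold $2/N$, and there is an open set of networks and initial points on which the algorithm never converges. Even so, on every network the average loss over slots $N+1,\dots,2N$ is $O(N^{-1/3})$.

**Remark 2.** The joint AP selection and power allocation algorithm (JASPA) of [1] can run A-IWF as its inner loop, with the association held fixed. The APs use disjoint bands, so the loss relative to the optimum for that association is a weighted average of the per-AP losses. The upper bounds therefore apply to this inner loop, with $N$ any bound on the number of MUs at one AP.

## IV. The Choice of Stepsize

### A. Constant Stepsizes

**Corollary 1.** *Let $N\ge4$ and $\sqrt N\le T\le N^2$. Then*
$$\inf_{0<\alpha<1}L(N,\alpha,T)\asymp\Big(\frac N{T^2}\Big)^{1/3},$$
*and $\alpha=\frac12(NT)^{-1/3}$ attains this order. In contrast, every $\alpha\le2/N$ has $L(N,\alpha,T)\gtrsim\log(1+N/T)$ for all $T\ge1$.*

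*Proof.* The proposed stepsize is at least $1/(2N)$, so A-1) holds with $8N$ in place of $N$. Propositions 1 and 2 give the upper bound as in Theorem 1.

For the lower bound, put $\rho=(N/T^2)^{1/3}\le1$.

- If $\alpha>1/2$, use Example 1.
- If $16/N\le\alpha\le1/2$, use Theorem 1 and $\max\{N\alpha^2,1/(\alpha T)\}\ge\rho$.
- If $\alpha\le1/2$ and $\alpha<16/N$, use Proposition 4 and $1/(\alpha T)\ge N/(16T)\ge\rho/16$.

The last assertion is Proposition 4. ∎

Thus, for $1/N\le\varepsilon\le1$, the best constant stepsize gives an average loss of order $\varepsilon$ in order $\sqrt N\varepsilon^{-3/2}$ slots. By Example 1, a constant stepsize that guarantees convergence is at most $2/N$, and so it needs $\Omega(N/\varepsilon)$ slots.

### B. Arbitrary Stepsize Rules

The rule $\alpha_t=1/(t+2)$ satisfies the conditions of [1] and needs no knowledge of $N$. We show that its worst-case loss has optimal order throughout the first $\sqrt N/2$ slots. The lower bound uses the classical device of admitting only one new coordinate per step [13].

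**Theorem 2.**

*(a) With $\alpha_t=1/(t+2)$, every network with at most $N$ MUs and every initial point satisfy $\Delta^t\lesssim\log(2+N/t^2)$ for all $t\ge1$.*

*(b) For every integer $1\le T\le\sqrt N/2$, there is a network with $N$ MUs in which every run from zero power satisfies $\Delta^t\gtrsim\log(2+N/T^2)$ for all $t\le T$. This holds for arbitrary stepsizes in $[0,1]$, even if they are adaptive and differ among the MUs.*

*Proof.* (a) Let $s=\lfloor t/2\rfloor$ and $\alpha=1/(s+2)$. The stepsizes in slots $s,\dots,t-1$ lie in $[\alpha/2,\alpha]$, and $\alpha(t-s)\ge1/3$. Apply Proposition 1 to the run that starts at slot $s$, with $\widetilde N=\max\{N,4/\alpha\}$ in place of $N$. The claim follows because $\widetilde N\alpha^2\le4N/t^2+2$.

(b) Take $K=2T$, $g_{ik}=1$ and $n_k=k$. Since $N\ge K^2$, the optimum equalizes all received powers at $y^*=N/K+(K+1)/2$.

Call a channel idle if no MU has power on it. If $k<l$ are idle and $q_{il}>0$, then (1) gives $q_{ik}=q_{il}+l-k>1$, which is impossible. So among the idle channels, the responses can use only the lowest one. Hence at least $K/2$ channels are idle at every slot $t\le T$. On each of them,
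$$\frac1{r_k}\ge\frac{y^*}K\ge\frac14\Big(2+\frac N{T^2}\Big)\ge\frac32.$$
Now apply (2), using $\varphi(r)\gtrsim\log(1/r)$ for $r\le2/3$. ∎

**Remark 3.** Fix a sufficiently small target loss. By (5), a suitable stepsize of order $1/\sqrt N$ meets the target after $O(\sqrt N)$ slots and in every later slot. By Theorem 2(b), no rule improves on this order. S-IWF started from zero can need $N$ slots, because the last MU to move may be the only one with appreciable gains. In the worst case, simultaneous averaging therefore gives exactly a quadratic speedup in $N$.

**Remark 4.** Theorem 2(b) concerns water-filling responses only. Without noise, maximizing $\langle\log y\rangle$ is an Eisenberg–Gale program. For that program, proportional response from a uniform start has an iteration bound logarithmic in the dimensions [14], but its updates are not the MUs' best responses.

## V. Conclusion

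We have determined, up to absolute constants, the worst-case time-average capacity loss of A-IWF for constant stepsizes between $16/N$ and $1/2$. The algorithm remains efficient well beyond the point where it stops converging, and such stepsizes give it a quadratic advantage over sequential updates at any fixed small target loss.

Several questions remain. First, we do not know whether the term $\alpha\sqrt N$ in the last-iterate bound (5) can be replaced by $N\alpha^2$. Second, the energy inequality uses scalar channels, and a multi-antenna version would be of interest. Third, our bounds assume a fixed association, and it is natural to ask what survives when the MUs also change APs in every slot.

## VI. Appendix

### A. Proof of Proposition 1

We begin with two lemmas about a single update with stepsize $\gamma\in(0,1/2]$. A prime marks a quantity evaluated after the update. Put
$$h_{ik}=\sigma_ig_{ik},\qquad b_{ik}=\frac{g_{ik}p_{ik}}{y_k},\qquad v_k=\frac{n_k+\sum_ig_{ik}q_{ik}}{y_k},\qquad Y_k=\frac{1+v_k}{1-\gamma+\gamma v_k}.$$
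Then $\sum_ib_{ik}\le1$, $y'/y=1-\gamma+\gamma v$ and $Y\le1/\gamma$. From (1),
$$g_{ik}q_{ik}=x_{ik}h_{ik},\qquad\sum_kx_{ik}=\frac1{\sigma_i},\qquad z_{ik}\ge(1-x_{ik})h_{ik}, \tag{6}$$
with equality in the last relation when $x_{ik}>0$.

Since $z'\ge(1-\gamma)z$, we have $\sum_k[(1-\gamma)\sigma_i-z'_{ik}/g_{ik}]^+\le1-\gamma$. Therefore
$$\sigma_i'\ge(1-\gamma)\sigma_i. \tag{7}$$

**Lemma 1.** *For $0<\gamma\le1/2$,*
$$\Delta'\le\log\langle Y\rangle+\log(1+\langle X\rangle)\le\log\frac{N+1}\gamma, \tag{8}$$
$$\gamma\langle Y\rangle\le\Delta-\Delta'+4\gamma, \tag{9}$$
$$X\le Y+X\sqrt{\gamma Y}, \tag{10}$$
$$\Delta'\le\Delta+2\gamma,\qquad(1-\gamma)\langle X'\rangle\le\langle X\rangle. \tag{11}$$

*Proof.* By (6), $h_{ik}\le z_{ik}+g_{ik}q_{ik}\le(1+v_k)y_k=Y_ky_k'$. Also $n_k\le Y_ky'_k$. Hence
$$y_k^*=n_k+\sum_ih_{ik}\frac{p^*_{ik}}{\sigma_i}\le Y_ky_k'\Big(1+\sum_i\frac{p^*_{ik}}{\sigma_i}\Big).$$
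The channel average of the last sum is at most $\frac1K\sum_i1/\sigma_i=\langle X\rangle\le N$. Jensen's inequality gives (8).

Let $s=y'/y\ge1-\gamma$, so that $\Delta-\Delta'=\langle\log s\rangle$. Then
$$\log s\ge1-\frac1s=\gamma Y-\frac{2\gamma}s\ge\gamma Y-4\gamma,$$
which gives (9).

If $x_{ik}>0$, then $h_{ik}\ge z_{ik}=(1-b_{ik})y_k$. So in all cases $g_{ik}q_{ik}/y_k\ge x_{ik}-b_{ik}$, and summing over $i$ gives $X\le1+v$. Consequently $Y\ge X/(1+\gamma X)$, that is, $X\le Y+\gamma XY$. Since $\gamma Y\le1$, this gives (10).

Finally, (11) follows from $\log s\ge-2\gamma$ and from (6) and (7). ∎

Define the energy
$$E=\frac1K\sum_{i,k}\Big(x_{ik}+\frac12x_{ik}^2\Big),\qquad\text{so that}\qquad\langle X\rangle\le E\le\frac32\langle X\rangle.$$
The trivial bound on the squared demand is $X^2\le NX$. The next lemma gains a factor of order $\gamma$, at the cost of a telescoping term.

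**Lemma 2.** *For $1/N\le\gamma\le1/2$,*
$$\langle (X')^2\rangle\le5N\big(E-E'+3\gamma\langle X'\rangle\big). \tag{12}$$

*Proof.* Put $\kappa_i=\sigma_i'/\sigma_i$. The update (3) gives
$$z'_{ik}\ge(1-\gamma)z_{ik}+\gamma\sum_{j\ne i}x_{jk}h_{jk}.$$
If $x'_{ik}>0$, the left side equals $\kappa_i(1-x'_{ik})h_{ik}$. Multiply by $x'_{ik}/h_{ik}$ and use (6). For all $i$ and $k$ we obtain
$$\kappa_ix'_{ik}(1-x'_{ik})\ge(1-\gamma)x'_{ik}(1-x_{ik})+\gamma\frac{x'_{ik}}{h_{ik}}\sum_{j\ne i}x_{jk}h_{jk}. \tag{13}$$

Let $A_k=\sum_i\sqrt{x_{ik}x'_{ik}}$. The Cauchy–Schwarz inequality removes the gains from the last term:
$$\sum_i\frac{x'_{ik}}{h_{ik}}\sum_{j\ne i}x_{jk}h_{jk}=\Big(\sum_i\frac{x'_{ik}}{h_{ik}}\Big)\Big(\sum_jx_{jk}h_{jk}\Big)-\sum_ix_{ik}x'_{ik}\ge A_k^2-X_k'.$$
By (6) and (7), $\kappa_i\sum_kx'_{ik}=\sum_kx_{ik}$ and $\kappa_i\ge1-\gamma$. Summing (13) over $i$ and $k$ therefore yields
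$$\gamma\sum_kA_k^2+(1-\gamma)\sum_{i,k}x'_{ik}(x'_{ik}-x_{ik})\le\sum_k\big(X_k-X_k'+2\gamma X_k'\big).$$
Now use $2x'(x'-x)=(x')^2-x^2+(x'-x)^2$, together with $(x')^2\le x'$ and $\gamma\le1/2$. This gives
$$\Big\langle\gamma A^2+\tfrac14\|x'-x\|^2\Big\rangle\le E-E'+3\gamma\langle X'\rangle.$$

Each entry satisfies $x'\le\sqrt{xx'}+|x'-x|$, so on every channel $X'\le A+\sqrt N\|x'-x\|$. By Cauchy–Schwarz,
$$(X')^2\le\Big(\frac1\gamma+4N\Big)\Big(\gamma A^2+\tfrac14\|x'-x\|^2\Big).$$
Since $1/\gamma\le N$, the lemma follows. ∎

We now prove Proposition 1. To suppress the initial condition we use weights that grow with time, as is customary in smoothing estimates for the heat equation.

**Step 1) A short window.** Let $S\ge1$ be an integer with $\alpha S\le1$, and put $\Lambda=\Lambda_S\ge2$. Then
$$\frac1\alpha\le\Lambda S,\qquad\frac{N\alpha}S\le\Lambda^2,\qquad N\le\Lambda^3S^2.$$
By (8), $\Delta^1\le\log(4\Lambda^4S^3)$, so $\Delta^1/S\lesssim\Lambda$.

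Let $w_t=t/S$, and let $\operatorname{Av}$ denote the average over $t=1,\dots,S$. Define
$$D=\operatorname{Av}\Delta^{t+1},\quad U=\operatorname{Av}w_t\langle Y^t\rangle,\quad V=\operatorname{Av}w_t^2\langle X^t\rangle,\quad Z=\operatorname{Av}w_t^3\langle(X^t)^2\rangle,$$
where $Y^t$ is formed with $\gamma=\alpha_t$.

Summation by parts gives $\sum_{t=1}^Sw_t(\Delta^t-\Delta^{t+1})\le D+\Delta^1/S$. Thus (9) implies
$$U\le8+\frac2{\alpha S}\Big(D+\frac{\Delta^1}S\Big)\lesssim\Lambda^2(1+D). \tag{14}$$
Similarly, since $(t+1)^3-t^3\le7t^2$ for $t\ge1$,
$$\sum_{t=1}^Sw_t^3(E^{t-1}-E^t)\le\frac{E^0}{S^3}+\frac7S\sum_{t=1}^Sw_t^2E^t\lesssim\frac N{S^3}+V.$$
Lemma 2 and $\alpha\le1/S$ now give
$$\alpha Z\lesssim\frac{N\alpha}S\Big(\frac N{S^3}+V\Big)\le\Lambda^2(\Lambda^3+V).$$
By (10) and Cauchy–Schwarz,
$$V\le U+\sqrt{\alpha ZU}\le U+\tfrac12(\Lambda^3+V)+C\Lambda^2U.$$
Together with (14), this yields
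$$V\lesssim\Lambda^4(1+D). \tag{15}$$

**Step 2) Closing the estimate.** By (8),
$$\Delta^{t+1}\le\log\big(w_t\langle Y^t\rangle\big)+\log\big(1+w_t^2\langle X^t\rangle\big)+3\log(1/w_t).$$
Since $S!\ge(S/e)^S$, we have $\operatorname{Av}\log(1/w_t)\le1$. Jensen's inequality, (14) and (15) give
$$D\le\log U+\log(1+V)+3\le6\log\Lambda+2\log(1+D)+C.$$
As $2\log(1+D)\le D/2+2$, it follows that $D\lesssim\log\Lambda$ and $V\lesssim\Lambda^5$.

For $1\le t\le S$, (11) gives $\Delta^{S+1}\le\Delta^{t+1}+2$ and $\langle X^{S+1}\rangle\le(1-\alpha)^{-S}\langle X^t\rangle\le4\langle X^t\rangle$. Since $\operatorname{Av}w_t^2\ge1/3$, we obtain
$$\Delta^{S+1}\lesssim\log\Lambda_S,\qquad\langle X^{S+1}\rangle\lesssim\Lambda_S^5. \tag{16}$$

**Step 3) An arbitrary slot.** For $t\ge2$, take $S=\min\{t-1,\lfloor1/\alpha\rfloor\}$. Then $\Lambda_S\le3\Lambda_t$. Applying (16) to the run that starts at slot $t-S-1$ proves the claim. For $t=1$, use $\Delta^1\le\log(4\Lambda_1^4)$ and $X^1\le N\le\Lambda_1^3$. ∎

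### B. Proof of Proposition 2

As in the standard analysis of projected gradient methods, we combine the objective with a squared distance to the optimum. Here the distance is rescaled and truncated on each channel, so that its range does not depend on the network.

Let $a_{ik}=g_{ik}p_{ik}/y_k^*$ and $a^*_{ik}=g_{ik}p^*_{ik}/y_k^*$. On each channel define
$$\psi=\tfrac12\min\{\|a-a^*\|,4\}^2,\qquad\chi(r)=\min\{1,100/r\},\qquad\Psi=\chi(r)\psi\in[0,8].$$

**Lemma 3.** *For an update with stepsize $0<\gamma\le1/4$, put*
$$G=\Delta-\Delta'+2\gamma^2\big(1+9\langle X^2\rangle\big).$$
*Then $G\ge0$ and $\gamma\Delta\le CG+2\langle\Psi-\Psi'\rangle$.*

*Proof.* On each channel let
$$\delta_i=\frac{g_i(q_i-p_i)}y,\qquad\eta_i=\frac{\delta_i}{1+\delta_i},\qquad m_i=\min\{\delta_i,2\},$$
$$M=\sum_im_i,\qquad H=\sum_i[\delta_i-2]^+,\qquad J=\frac{\log(1+2\gamma H)}{2\gamma}.$$
Note that $\delta_i\ge-b_i>-1$ and $v-1=M+H$. Concavity and monotonicity of the logarithm give
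$$\log(1+H)\le J,\qquad\min\{H,1/\gamma\}\le2J. \tag{17}$$

**Step 1) Progress in one slot.** For any $\widetilde p\in\mathcal P$, optimality of the response $q_i$ gives
$$\sum_k\frac{g_{ik}(\widetilde p_{ik}-q_{ik})}{z_{ik}+g_{ik}q_{ik}}\le0.$$
The denominator equals $y_k(1+\delta_{ik})$. With $\widetilde b_{ik}=g_{ik}\widetilde p_{ik}/y_k$, the inequality becomes
$$\sum_k(\widetilde b_{ik}-b_{ik})\le\sum_k\eta_{ik}(1+\widetilde b_{ik}-b_{ik}). \tag{18}$$
Taking $\widetilde p=p$ shows that $\sum_k\eta_{ik}\ge0$. Also $\eta_i\le m_i-m_i^2/4$, as one checks separately for $\delta_i\le2$ and $\delta_i>2$. Hence
$$\langle\|m\|^2\rangle\le4\langle M\rangle. \tag{19}$$

If $\delta_i>0$, then $m_i\le3\eta_i\le3g_iq_i/(z_i+g_iq_i)=3x_i$. Thus $-1\le M\le3X$, and $M^2\le1+9X^2$. Using concavity, and $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, we get
$$\log\frac{y'}y\ge\tfrac12\log(1+2\gamma M)+\tfrac12\log(1+2\gamma H)\ge\gamma(M+J)-2\gamma^2M^2.$$
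Averaging over the channels and using (19) gives
$$G\ge\gamma\langle M+J\rangle\ge0. \tag{20}$$

**Step 2) Comparison with the optimum.** Let $b_i^*=g_ip_i^*/y$, so that $\sum_i(b_i^*-b_i)=1/r-1$. Apply (18) with $\widetilde p=p^*$ and sum over $i$. Since $\log(1/r)=1/r-1-\varphi(1/r)$,
$$\Delta\le\langle M+\Gamma\rangle,\qquad\text{where}\quad\Gamma=\sum_i\eta_i(1+b_i^*-b_i)-\varphi(1/r)-M. \tag{21}$$
We claim that
$$\Gamma\le m\cdot(b^*-b)\qquad\text{and}\qquad\Gamma\le2\|m\|+J. \tag{22}$$
The first bound follows from $\eta_i\le m_i$ and $1+b_i^*-b_i\ge0$.

For the second, note that $\sum_i\eta_i(1-b_i)-M\le-m\cdot b\le\|m\|$. Put $d=\max_i[\delta_i]^+\le\|m\|+H$. Since $\sum_ib_i^*\le1/r$,
$$\eta\cdot b^*-\varphi(1/r)\le1+\log\frac1r-\frac1{r(1+d)}\le\log(1+d)\le\|m\|+J,$$
where the last step uses (17).

**Step 3) A bound on each channel.** We show that
$$\Gamma+\frac{\Psi'-\Psi}\gamma\le\tfrac12\varphi(r)+C\big(\|m\|^2+J\big). \tag{23}$$
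We use the identities $a=rb$, $a^*=rb^*$ and $a'=a+\gamma r\delta$.

Suppose first that $\|m\|\le1$ and $|r-1|\le1/2$. Then $\delta=m$ and $\|a-a^*\|\le5/2$. So $\Psi=\frac12\|a-a^*\|^2$, while $\Psi'\le\frac12\|a'-a^*\|^2$. By the first bound in (22), the left side of (23) is at most
$$(1-r^2)\,m\cdot(b^*-b)+\|m\|^2\le\tfrac{15}2|r-1|\,\|m\|+\|m\|^2.$$
In this range $\varphi(r)\ge(r-1)^2/5$, so (23) follows from the arithmetic–geometric mean inequality.

Now suppose that $\|m\|>1$ or $|r-1|>1/2$. Write
$$\Psi'-\Psi=\chi(r')(\psi'-\psi)+\psi\big(\chi(r')-\chi(r)\big).$$
The function $\psi$ is $4$-Lipschitz in $a$, and $r'\ge(1-\gamma)r$ gives $\chi(r')\le\min\{1,200/r\}$. By (17), the first term is at most
$$\min\{8,800\gamma\|\delta\|\}\le800\gamma(\|m\|+2J).$$
The second term is nonpositive if $r\le100$. If $r>100$, it is at most $16\gamma\le\gamma\varphi(r)/4$. By the second bound in (22), the left side of (23) is therefore at most
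$$\tfrac14\varphi(r)+C_1(\|m\|+J)$$
for an absolute constant $C_1$. If $\|m\|>1$, this proves (23). Otherwise $|r-1|>1/2$, so $\varphi(r)\ge1/20$ and $C_1\|m\|\le\frac14\varphi(r)+20C_1^2\|m\|^2$. Again (23) follows.

Finally, insert (23) into (21) and use (2) and (19):
$$\Delta\le\tfrac12\Delta+C\langle M+J\rangle+\frac{\langle\Psi-\Psi'\rangle}\gamma.$$
The lemma follows from (20). ∎

We now prove Proposition 2. Its hypotheses imply $\alpha\le1/4$, and $\Lambda_t\le3$ for $t\ge T$. By Proposition 1, $\Delta^t$, $\langle X^t\rangle$ and $E^t$ are bounded by an absolute constant for $t\ge T$. Summing Lemma 2 gives
$$\sum_{t=T+1}^{2T}\big(1+9\langle(X^t)^2\rangle\big)\lesssim T+N(1+\alpha T)\lesssim N\alpha T. \tag{24}$$
Next, sum Lemma 3 over the same slots. The differences of $\Delta$ and of $\Psi$ telescope, so
$$\frac\alpha2\sum_{t=T+1}^{2T}\Delta^t\lesssim1+N\alpha^3T.$$
This proves (4).

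For (5), let $S=\min\{\lfloor t/2\rfloor,\lceil1/(\alpha^2\sqrt N)\rceil\}$, so that $\alpha S\ge1$. Apply (4) and (24), with $S$ in place of $T$, to the run that starts at slot $t-2S$. Some slot $s\in(t-S,t]$ has $\Delta^s\lesssim N\alpha^2+1/(\alpha S)$. Since $G\ge0$ in every slot, (24) gives $\Delta^t-\Delta^s\lesssim N\alpha^3S$. Substituting the value of $S$ proves (5). ∎

### C. Proof of Proposition 3

After dropping one MU if necessary, we may assume that $N$ is even and $N\alpha\ge15$. We first construct the orbit with zero noise.

**Step 1) The network.** Put
$$\lambda=-\log(1-\alpha),\qquad\ell=\log\Big(1+\frac{N\alpha^2}{4(1-\alpha)}\Big).$$
Since $e^{2\lambda}-1\le3\alpha/(1-\alpha)$, we have $2\lambda\le\ell$. Let $K$ be the largest even integer with $K\lambda\le\ell$. Then $K\lambda\ge\ell/2$.

On $[0,K/2]$ define the concave function
$$\tau(s)=\min\Big\{\frac12,\ \frac{\lambda s}6,\ \frac\lambda6\Big(\frac K2-s\Big)\Big\}.$$
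For $1\le k\le K/2$, set $\tau_k=\tau(k-\frac12)$ and $\tau_{k+K/2}=-\tau_k$. Channel indices are taken modulo $K$, and $|\tau_{k+1}-\tau_k|\le\lambda/6$ for all $k$. Half of the MUs have gains $1+\tau_k$, and the other half have gains $1-\tau_k$. Thus $\sum_ig_{ik}=N$ on every channel.

**Step 2) The orbit.** In slot $t$, let every MU use the powers
$$p_{t+j}=\pi e^{j\lambda}\quad(0\le j<K),\qquad\text{where}\quad\pi=\frac{e^\lambda-1}{e^{K\lambda}-1}\ge\frac4{N\alpha}. \tag{25}$$
These powers sum to one. We have $z_{ik}/g_{ik}=c_{ik}p_k$, with $c_{ik}=N/g_{ik}-1\ge N/2$.

The function $g\mapsto\log(N/g-1)$ is $3$-Lipschitz on $[1/2,3/2]$. So $\log c_{ik}$ changes by at most $\lambda/2$ between adjacent channels. For $1\le j<K$ it follows that
$$\frac{z_{i,t+j}}{g_{i,t+j}}-\frac{z_{it}}{g_{it}}\ge c_{it}\,\pi\,(e^{j\lambda/2}-1)>\frac N2\cdot\frac4{N\alpha}\cdot\frac\alpha2=1. \tag{26}$$
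Every MU therefore responds by putting all its power on channel $t$. The update multiplies the other powers by $e^{-\lambda}$ and preserves the total. It thus produces (25) with $t+1$ in place of $t$.

**Step 3) The loss.** Compare the orbit with the profile in which the first group spreads its power evenly over channels $1,\dots,K/2$, and the second group over the remaining channels. That profile has received powers $\frac NK(1+|\tau_k|)$, whereas the orbit has $Np_k$. Hence
$$\Delta\ge\langle\log(1+|\tau|)\rangle+\Big\langle\log\frac1{Kp}\Big\rangle. \tag{27}$$

The first term is a midpoint average of the nonnegative concave function $\log(1+\tau(s))$. It is at least the mean of that function, and hence at least half its maximum:
$$\langle\log(1+|\tau|)\rangle\ge\tfrac12\log\big(1+\min\{1/2,K\lambda/24\}\big).$$
By symmetry and Jensen's inequality, the second term is
$$\log\Big(\frac1K\sum_{j=0}^{K-1}\cosh\Big(\lambda\Big(j-\frac{K-1}2\Big)\Big)\Big)\ge\log\cosh\frac{K\lambda}4.$$
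The first bound is $\gtrsim K\lambda$ when $K\lambda\le1$, and the second is $\gtrsim K\lambda$ when $K\lambda\ge1$. Thus $\Delta\gtrsim\ell\gtrsim\log(1+N\alpha^2)$.

**Step 4) Robustness.** The finitely many inequalities (26) are strict, and the comparison used in (27) is continuous in the parameters. So the same orbit, with at least half the loss bound, persists for small positive noise and for all nearby gains and noise powers. Near each point of the orbit the responses are constant. There (3) multiplies the distance to the orbit by $1-\alpha$, so the orbit is locally attracting. ∎

### D. Proof of Proposition 4

Suppose first that $\alpha T\le1$. Take one MU and one channel, and start from zero power. For $t\le2T$, the power is $1-(1-\alpha)^t\le1-e^{-4\alpha T}$. Letting the noise vanish gives
$$L\ge\log\Big(1+\frac1{e^{4\alpha T}-1}\Big)\gtrsim\log\Big(1+\frac1{\alpha T}\Big).$$

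Now suppose that $\alpha T>1$. Put $\epsilon=1/(4\alpha T)$ and $\theta=1/(1+\epsilon)$. Take two MUs and two channels with unit noise, $g_{11}=g_{22}=1$ and $g_{12}=g_{21}=\theta$. Start each MU with all its power on its weaker channel.

By symmetry, in every slot both MUs have the same power $u$ on their weaker channel and $1-u$ on the other. By (1), the response on the weaker channel is
$$\Big[u-\tfrac12\big((1-\theta)u+\epsilon(2-u)\big)\Big]^+\ge u-\epsilon.$$
Hence $u^t\ge1-\alpha\epsilon t\ge1/2$ for $t\le2T$. Both received powers equal $2-(1-\theta)u^t$, while $u=0$ would make them equal to $2$. Therefore $\Delta^t\ge(1-\theta)/4\ge\epsilon/5$, which proves the claim. ∎
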